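\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Estimating Rapidly Mixing Ising Models in Total Variation Distance:\\
Order Four Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether an Ising model on $n$ spins can be estimated efficiently in Total Variation (TV) distance when all we know is that its Glauber dynamics mixes rapidly. Daskalakis, Kandiros and Yao \cite{DKY} showed that it can, if the model satisfies a modified log-Sobolev inequality and its interaction matrix has bounded operator norm. We remove every assumption on the size of the parameters. The answer then depends on the order of the interactions that the estimate may use.

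We give a polynomial-time algorithm that learns every Ising model with Poincar\'e constant $\rho$ to TV error $\epsilon$ from $\tilde O(\rho n^2/\epsilon^2+\rho n^3/\epsilon)$ samples. The couplings and external fields are unknown and arbitrary, and the output is a Markov random field of order four. We then prove that this order cannot be lowered unless $\mathrm{NP}=\mathrm{RP}$. Returning an Ising model is hard even when the true model satisfies approximate tensorization of entropy with an absolute constant. Returning a model of order three is hard even with zero field and $\rho\le n^\eta$, for any $\eta>0$. The algorithm extends to discrete exponential families with other local dynamics.
\end{abstract}

\section{Introduction}

Markov random fields describe a high-dimensional distribution through interactions among a few variables at a time. A \emph{model of order $t$} on $\{-1,1\}^n$ is a distribution proportional to $e^{F(x)}$, where $F$ is a polynomial of degree at most $t$. The models of order two are the \emph{Ising models}
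\[
\Pr_{J,h}[x]\ \propto\ \exp\Big(\frac12x^\top Jx+h^\top x\Big),
\]
where $J$ is symmetric with zero diagonal and $h\in\R^n$ is the external field. The \emph{width} of the model is $\max_i(|h_i|+\sum_j|J_{ij}|)$.

Recovering $J$ from independent samples is well understood. Efficient algorithms need a number of samples that is exponential in the width \cite{VMLC,KM,WSD}, and this is unavoidable \cite{SW}. No such obstacle exists if the goal is to approximate the distribution: $O(n^2/\epsilon^2)$ samples determine any Ising model to within $\epsilon$ in TV \cite{DMR}. That estimator is not efficient, and Daskalakis, Kandiros and Yao \cite{DKY} ask whether a nearby Ising model can be found in polynomial time.

Their main theorem links this question to Markov chain mixing. It shows that maximum pseudo-likelihood succeeds when the true model satisfies a Modified Log-Sobolev Inequality (MLSI). Notably, the other candidate models need not mix. The theorem also requires a bound on the operator norm of $J$ and a known, bounded field. Its sample size is exponential in these bounds and in a power of the MLSI constant. Rapid mixing, however, puts no limit on the parameters. Many rapidly mixing models have hard constraints, which correspond to arbitrarily large couplings. This leaves the following question.

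\begin{quote}
\emph{Is rapid mixing of the true model, with nothing else assumed, enough to estimate it in TV distance in polynomial time?}
\end{quote}

We answer it in two parts.

\emph{(i) Yes, with interactions of order four.} A spectral gap suffices. The sample size is linear in the Poincar\'e constant and does not depend on $J$ or $h$ in any other way. The estimate is an Ising model multiplied by an explicit quartic penalty.

\emph{(ii) No, with interactions of lower order.} Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm can return an Ising model, even when the true model satisfies MLSI with an absolute constant. In particular, the question of \cite{DKY} has a negative answer. For polynomial relaxation time, order three is also impossible.

Table~\ref{tab} compares these results with \cite{DKY}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|m{0.33\textwidth}|m{0.34\textwidth}|m{0.21\textwidth}|}
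\hline
\textbf{Class of Models}&\textbf{This Work}&\textbf{Prior Work \cite{DKY}}\\\hline
Poincar\'e constant $\rho$, any $J$ and $h$&$\tilde O(\rho n^2/\epsilon^2+\rho n^3/\epsilon)$, order 4&not covered\\\hline
MLSI and bounded operator norm&$\tilde O(n^2/\epsilon^2+n^3/\epsilon)$, order 4&$n^{4+o(1)}/\epsilon^2$, order 2\\\hline
MLSI with an absolute constant&order 2 is NP-hard&not covered\\\hline
$h=0$; MLSI constant, width $\le n^\eta$&orders 2 and 3 are NP-hard&superpolynomial\\\hline
\end{tabular}
\caption{Samples used by polynomial-time estimators with TV error $\epsilon$, and the order of their output.}
\label{tab}
\end{table}

\section{Results}

A distribution $\mu$ on $\{-1,1\}^n$ satisfies the \emph{Poincar\'e inequality} Po$(\rho)$, respectively \emph{Approximate Tensorization of Entropy} ATE$(\rho)$, if for $X\sim\mu$ and all positive $f$,
\[
\Var(f)\le\rho\sum_i\E\,\Var(f\mid X_{-i}),\qquad\text{respectively}\qquad
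\Ent(f)\le\rho\sum_i\E\,\Ent(f\mid X_{-i}).
\]
Here $\Ent(f)=\E[f\log f]-\E f\log\E f$. Po$(\rho)$ says that the Glauber dynamics has relaxation time at most $\rho n$. Up to absolute constants, ATE implies MLSI, and MLSI implies Po \cite{CMT}. Our algorithm assumes the weakest of the three, and our hard instances satisfy the strongest. We take $\rho\ge1$, and $\tilde O$ hides only logarithmic factors.

\subsection{Estimating Ising Models that satisfy a Poincar\'e Inequality}

\begin{theorem}[see Theorem~\ref{thm:upper}]\label{inf:upper}
There is a polynomial-time algorithm with the following guarantee. Given
\[
l=\tilde O\Big(\frac{\rho n^2}{\epsilon^2}+\frac{\rho n^3}{\epsilon}\Big)
\]
independent samples from any Ising model $\mu$ that satisfies Po$(\rho)$, it outputs the coefficients of a model $\nu$ of order four with $\E\,\TV(\mu,\nu)\le\epsilon$.
\end{theorem}

The algorithm is given no information about $\rho$, $J$ or $h$. For constant $\rho$ and $\epsilon\le1/n$, the bound matches the minimax rate of \cite{DMR} up to logarithms. For constant $\epsilon$ it is larger by a factor of $n$, and we do not know whether the second term is needed.

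\subsubsection{Application: Spectrally Bounded Models and the SK Model}

If $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\alpha$, then Po$(1/\alpha)$ holds for every $h$ \cite{EKZ}. Our sample size is therefore linear in $1/\alpha$, while that of \cite{DKY} is exponential. When $\alpha$ and $\epsilon$ are both constant, their bound is better in $n$.

The Sherrington--Kirkpatrick (SK) model satisfies Po$(O(1))$ with high probability for $\beta<0.295$ \cite{AKV}, and by recent work for all $\beta<1/2$ \cite{Wang}. In this range $\tilde O(n^2/\epsilon^2+n^3/\epsilon)$ samples suffice, with any unknown field. The bound of \cite{DKY} for $1/4<\beta<0.295$ is $n^{4+o(1)}/\epsilon^2$.

\subsubsection{Application: Higher Orders and Other Dynamics}

Theorem~\ref{thm:upper} is stated for a general state space and general local moves. For a model of order $t\ge2$ satisfying Po$(\rho)$, it returns a model of order $2t$ from $\tilde O(\rho n^t/\epsilon^2+\rho n^{2t-1}/\epsilon)$ samples. It also covers Potts models, and Ising models at fixed magnetization whose spin-exchange dynamics mixes rapidly.

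\subsection{Hardness below Order Four}

An \emph{efficient learner of order $t$} for a class is a randomized algorithm that draws samples from any member of the class, runs in time $\mathrm{poly}(n)$, and outputs a model of order $t$ with expected TV error at most $1/3$.

\begin{theorem}[proved in Section~\ref{sec:hard}]\label{thm:hard}
Fix $\eta>0$ and assume $\mathrm{NP}\ne\mathrm{RP}$.
\begin{enumerate}[label=(\alph*)]
\item There is no efficient learner of order two for Ising models that satisfy ATE$(160)$ and have width at most $n^\eta$.
\item There is no efficient learner of order three for Ising models with $h=0$ that satisfy ATE$(n^\eta)$ and have width at most $n^\eta$.
\end{enumerate}
\end{theorem}

Part (b) lies within the zero-field setting of \cite{DKY}. It shows that no algorithm returning an Ising model can run in time polynomial in $n$, the operator norm and the MLSI constant. The two theorems together locate the threshold exactly.

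\begin{corollary}
Fix $c>0$ and assume $\mathrm{NP}\ne\mathrm{RP}$. The Ising models that satisfy Po$(n^c)$ have an efficient learner of order $t$ if and only if $t\ge4$.
\end{corollary}

We leave open whether $n^\eta$ can be replaced by a constant in the ATE condition of part (b).

\section{Related Work}

\noindent\textbf{Learning from functional inequalities.} Koehler, Heckett and Risteski \cite{KHR} relate the efficiency of score matching and pseudo-likelihood to isoperimetry. Anari et al.\ \cite{AJKPV} obtain TV guarantees when every candidate model satisfies ATE. The closest work is \cite{DKY}, discussed above. Koehler, Lee and Vuong \cite{KLV} start the learned Glauber dynamics at data points, with sample size polynomial in the width. Their output is a sampler, and its stationary distribution need not be close to the truth. Other results beyond bounded width control the local fields of typical configurations \cite{GM,CK}.

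\medskip\noindent\textbf{Hardness for Ising models.} Known hardness results concern estimation from sufficient statistics \cite{Mon,BGS}, hidden variables \cite{BMV} and identity testing \cite{BBCSV}. Risteski and Vuong \cite{RV} show that learning to \emph{sample} is cryptographically hard beyond the spectral threshold. Our instances are fully observed and easy to sample. That a larger hypothesis class can remove NP-hardness goes back to Pitt and Valiant \cite{PV}. Our reduction uses Selman's selection argument \cite{Sel}, and it is inspired by the hardness of recognizing valid inequalities for combinatorial polytopes \cite{KP}.

\medskip\noindent\textbf{Logistic regression and pessimism.} The algorithm adapts several known ideas: Hellinger bounds for maximum likelihood \cite{WS}, outlier removal \cite{DV}, and self-concordance of the logistic loss \cite{Bach}. Lemma~\ref{lem:refit} follows the fixed-design analysis of Jun et al.\ \cite{JJNJ}. Our penalty is an inverse Christoffel function \cite{LP}. Similar penalties appear in offline reinforcement learning \cite{JYW} and in Monte Carlo with noisy energies \cite{CD}.

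\section{Technical Contributions}

\subsection{The Algorithm}

The conditional law of a spin given the others is a logistic model, and it can be learned on typical configurations whatever the parameters are. A spectral gap then implies that the error $\Delta(x)$ in the log-density is nearly constant on most of $\mu$. This does not bound the TV distance. The fitted model may put almost all its mass on configurations that never occur in the data, and these can be hard to find.

We suppress all such configurations at once. We compute a quadratic form $Q(x)$ in the sufficient statistics such that, for \emph{every fixed} $x$, the error $\Delta(x)$ has Gaussian-type tails at scale $\sqrt{Q(x)}$. The output is proportional to $\mu e^{\Delta-Q}$. The expected weight of every configuration is then at most a constant times its true weight, so no union bound over $x$ is needed. Since the sufficient statistics are quadratic, $Q$ is quartic.

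Two points need care when the parameters are unbounded. First, logistic regression may have no curvature in some directions. We trim the data to a core on which curvature can be certified. Second, $Q$ must be small on most of $\mu$. This follows by applying the Poincar\'e inequality to bounded functions of a random quadratic polynomial.

\subsection{The Reduction}

We take a very dilute hard-core model and add one switch spin. Turning on the switch costs a large multiple of the slack in a linear inequality over independent sets. The data show the switch on only at small tight sets. These determine the inequality up to scale and one further parameter. A wrong value of that parameter makes the inequality fail at a maximum independent set, which then dominates the fitted model. A learner must therefore choose a value for which the inequality is valid, and this is NP-hard. The true model has no such trap and drains quickly to the empty configuration.

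A cubic learner could escape by multiplying the switch by the squared slack. We prevent this by making the model symmetric under a global spin flip, so that cubic terms average out.

\section{Preliminaries}

The letter $C$ denotes absolute constants that may change from line to line. For $M\succeq0$ let $\|v\|_M^2=v^\top Mv$ and $\|z\|_{M^{-1}}=\sup\{\ip vz:\|v\|_M\le1\}$. The latter equals $(z^\top M^+z)^{1/2}$ on the range of $M$, is infinite elsewhere, and decreases as $M$ increases. Write $T(u)=\min(1,u^2)$ and $\sigma(a)=1/(1+e^{-a})$. The squared Hellinger distance between logistic labels is
\[
\hel(a,b)=1-\sqrt{\sigma(a)\sigma(b)}-\sqrt{\sigma(-a)\sigma(-b)}.
\]

\begin{lemma}\label{lem:sig}
For all real $a,b,u$ we have $e^{-|u|}\le\sigma'(a+u)/\sigma'(a)\le e^{|u|}$, and
\begin{gather}
u\,(\sigma(a+u)-\sigma(a))\ge\frac{\sigma'(a)u^2}{1+|u|},\qquad
|\sigma(a+u)-\sigma(a)-\sigma'(a)u|\le\sigma'(a)u^2\ \text{ if }|u|\le1,\label{eq:sc}\\
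\sigma'(b)\,T(a-b)\le C\,\hel(a,b),\qquad \sigma'(a)\le2\sigma'(b)+C\,\hel(a,b).\label{eq:hel}
\end{gather}
\end{lemma}
\begin{proof}
The first claim holds because $|\sigma''|\le\sigma'$, and \eqref{eq:sc} follows by integration. Write $\sigma=\sin^2\vartheta$ with $\vartheta\in(0,\pi/2)$. Then $\hel(a,b)=1-\cos(\vartheta(a)-\vartheta(b))\ge(\vartheta(a)-\vartheta(b))^2/3$. The two parts of \eqref{eq:hel} follow from $\vartheta'=\frac12\sqrt{\sigma'}$ and $\sqrt{\sigma'}=\frac12\sin2\vartheta$.
\end{proof}

We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:sauer} A list of $r$ affine inequalities on $\R^p$ has at most $(r+1)^{p+1}$ patterns of truth values (Sauer--Shelah).
\item\label{F:chern} Let $A_k$ be independent $r\times r$ matrices with $0\preceq A_k\preceq\kappa I$ and $\sum_k\E A_k=I/2$. Then $\sum_kA_k\succeq I/4$ except with probability $re^{-1/(16\kappa)}$ \cite{Tropp}.
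\item\label{F:pz} A polynomial $P$ of degree at most three in independent uniform signs satisfies $|P|\ge\frac12(\E P^2)^{1/2}$ with probability at least an absolute constant $c_0>0$ \cite[Chapter 9]{OD}.
\item\label{F:ptf} For such a polynomial in $k$ signs, flipping a uniformly random sign changes $\one\{P>0\}$ with probability at most $Ck^{-1/8}$ \cite{DRST,HKM}.
\item\label{F:tens} ATE$(\rho)$ is preserved by products \cite{CMT}. Also, Po$(\rho)$ implies ATE$(C\rho\log(1/\min_x\mu(x)))$. This follows from \cite[Corollary A.4]{DS} and $\Var(\sqrt f)\le\Ent(f)$.
\end{enumerate}

\section{Learning Models that satisfy a Poincar\'e Inequality}

Let $\Omega$ be a finite set, let $\Phi:\Omega\to\{-1,0,1\}^d$, and let $\mu(x)\propto e^{\ip{\theta^*}{\Phi(x)}}$ for an unknown $\theta^*\in\R^d$. We are given $N$ \emph{moves}, which are involutions $\iota_1,\dots,\iota_N$ of $\Omega$. Each move changes only a known set of at most $p$ coordinates of $\Phi$. We assume that $\Phi$ and the moves are efficiently computable. Put
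\[
\nabla_ig(x)=g(x)-g(\iota_ix),\qquad c_i(x)=\sigma'(\ip{\theta^*}{\nabla_i\Phi(x)}).
\]
The Poincar\'e inequality for the heat-bath dynamics with these moves is
\begin{equation}\label{eq:po}
\Var_\mu(g)\le\rho\sum_{i=1}^N\E_\mu[c_i\,(\nabla_ig)^2]\qquad\text{for all }g:\Omega\to\R.
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose \eqref{eq:po} holds and $l\ge2$. From $l+1$ samples, in time $\mathrm{poly}(l,N,d,\log|\Omega|)$, one can compute a quadratic polynomial $F$ on $\R^d$ such that $\nu\propto e^{F(\Phi(x))}$ satisfies
\[
\E\,\TV(\mu,\nu)\le C\sqrt{\frac{\rho Np\log l}{l}}+C\,\frac{\rho Np(N+p)\log^2l}{l}.
\]
\end{theorem}

For models of order $t$, let $\Phi$ list the nonconstant multilinear monomials of degree at most $t$, and let $\iota_i$ flip spin $i$. Then \eqref{eq:po} is Po$(\rho)$, with $N=n$ and $p\le n^{t-1}$. The case $t=2$ is Theorem~\ref{inf:upper}.

Write $L=\log l$. We may assume that $l$ exceeds $N+p$ and a large constant, since the bound is trivial otherwise.

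\subsection{Estimating a Single Move}

Given $X\sim\mu$, draw a uniform sign $Y$ and put $Z=Y\nabla_i\Phi(X)$. The move $\iota_i$ maps $\{\nabla_i\Phi=z\}$ bijectively onto $\{\nabla_i\Phi=-z\}$ and multiplies probabilities by $e^{-\ip{\theta^*}z}$. Hence
\begin{equation}\label{eq:logit}
\Pr[Y=y\mid Z]=\sigma(y\ip{\theta^*}Z).
\end{equation}
In this subsection we keep only the coordinates that the move can change. We thus have independent copies $(Z_k,Y_k)$, $k\in[l]$, of a pair satisfying \eqref{eq:logit}, where $Z\in\{-2,\dots,2\}^p$ has an arbitrary law.

To \emph{fit} a set $A\subseteq[l]$ means to find $\theta$ whose loss $-\sum_{k\in A}\log\sigma(Y_k\ip\theta{Z_k})$ is within $1/l$ of the infimum. This takes polynomial time. Indeed, any $\theta$ that is no worse than $0$ has all margins $Y_k\ip\theta{Z_k}\ge-l$. Cap the margins at $l$ and round them down to multiples of $1/(4l^2)$, obtaining numbers $b_k$. The feasible system $Y_k\ip{\theta'}{Z_k}\ge b_k$ has a solution of polynomial bit length, whose loss exceeds that of $\theta$ by at most $1/(2l)$. So the ellipsoid method on a ball of radius $2^{\mathrm{poly}(l)}$ suffices \cite{GLS}.

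Let $\kappa=1/(C_1pL)$ for a large absolute constant $C_1$. The estimator has three steps.
\begin{enumerate}
\item Assign each index independently and uniformly to one of three parts $P_0,P_1,P_2$. Fit $P_0$ to get $\tilde\theta$. Put $\tilde c_k=\sigma'(\ip{\tilde\theta}{Z_k})$ and $M_A=\sum_{k\in A}\tilde c_kZ_kZ_k^\top$.
\item Call $A$ \emph{$\kappa$-stable} if $\tilde c_k\ge1/l$ and $\|Z_k\|^2_{M_A^{-1}}\le\kappa$ for all $k\in A$. A union of $\kappa$-stable sets is $\kappa$-stable, so every set has a largest $\kappa$-stable subset, its \emph{$\kappa$-core}. Let $G_1$ be the $\kappa$-core of $P_1$, and let $G_2$ be the $4\kappa$-core of $P_2$.
\item Fit $G_2$ to get $\hat\theta$. Output $\hat\theta$ and $M=M_{G_1}$.
\end{enumerate}
The weights $\tilde c_k$ matter only up to constant factors, so they can be rounded to rationals. We take $M$ from $P_1$ so that it does not depend on the data in $P_2$.

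\begin{proposition}\label{prop:one}
There is an event $\cE$ of probability at least $1-Cl^{-2}$ with the following properties, where $\delta=\hat\theta-\theta^*$.
\begin{enumerate}[label=(\roman*)]
\item On $\cE$, every $v$ satisfies $l\,\E_Z[\sigma'(\ip{\theta^*}Z)\,T(\ip vZ)]\le C\|v\|_M^2+Cp^2L^2$.
\item On $\cE$, $\|\delta\|_M^2\le CpL$.
\item Conditionally on the partition and the data outside $P_2$, every $v$ satisfies
\[
\E\big[e^{\ip v{M\delta}}\one_\cE\big]\le\exp\big(C\|v\|_M^2+C\sqrt L\,\|v\|_M\big).
\]
\end{enumerate}
\end{proposition}

The proof uses three lemmas. Write $a_k=\ip{\theta^*}{Z_k}$ and $c_k^*=\sigma'(a_k)$.

\begin{lemma}\label{lem:pilot}
Except with probability $l^{-2}$, we have $\sum_{k=1}^l\hel(a_k,\ip{\tilde\theta}{Z_k})\le CpL$.
\end{lemma}
\begin{proof}
Condition on $Z_1,\dots,Z_l$. To each $\theta$ attach the table $q_k(y)=l^{-2}\lceil l^2\sigma(y\ip\theta{Z_k})\rceil$. By \ref{F:sauer} there are $l^{O(p)}$ tables. Suppose a table comes from some $\theta$ with $\sum_k\hel(a_k,\ip\theta{Z_k})\ge u$. Averaging over the partition and the labels gives
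\[
\E\prod_{k\in P_0}\sqrt{\frac{q_k(Y_k)}{\sigma(Y_ka_k)}}
\le\prod_{k=1}^l\Big(1-\frac13\hel(a_k,\ip\theta{Z_k})+\frac1l\Big)\le e^{1-u/3}.
\]
For the table of $\tilde\theta$ the product inside the expectation is at least $e^{-1}$, because $\tilde\theta$ fits $P_0$. Markov's inequality and a union bound over tables, with $u=CpL$, finish the proof.
\end{proof}

\begin{lemma}\label{lem:core}
Cores can be computed in polynomial time, and $\sum_{k\in P_1\setminus G_1}\tilde c_k\le1+p+3pL/\kappa$. Except with probability $l^{-2}$, we have $M_{G_1}\preceq4M_{G_2}$.
\end{lemma}
\begin{proof}
First discard the indices with $\tilde c_k<1/l$, whose total weight is at most $1$. Then repeatedly delete from the current set $A$ an index with $\|Z_k\|^2_{M_A^{-1}}>\kappa$. No member of a stable subset is ever deleted, so this ends at the core.

Let $D_A$ be the product of the nonzero eigenvalues of $M_A$. Initially $D_A\le(pl)^p$. A deletion that preserves the rank multiplies $D_A$ by $1-\tilde c_k\|Z_k\|^2_{M_A^{-1}}\le e^{-\kappa\tilde c_k}$. At most $p$ deletions lower the rank. By the Cauchy--Binet formula, such a deletion divides $D_A$ by $\tilde c_kr_k^2$, where $r_k$ is the distance from $Z_k$ to the span of the remaining vectors. The same formula shows that at the end $D_A\ge l^{-|B|}\,\mathrm{Gram}(B)$, where $B$ is any basis chosen from the core and $\mathrm{Gram}(B)$ is its Gram determinant.

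The product $\mathrm{Gram}(B)\prod r_k^2$ is the Gram determinant of linearly independent integer vectors, so it is at least $1$. Hence the total weight $w$ of the rank-preserving deletions satisfies $e^{\kappa w}\le(pl)^pl^p\le l^{3p}$. This proves the weight bound.

Finally, condition on the set $P_0$ and on all the data. This fixes the $\kappa$-core $G$ of $P_1\cup P_2$, and each index of $G$ joins $P_2$ by a fair coin. By \ref{F:chern}, applied on the range of $M_G$, we have $M_{G\cap P_2}\succeq M_G/4$ except with probability $pe^{-1/(16\kappa)}\le l^{-2}$. In that case $G\cap P_2$ is $4\kappa$-stable, so it lies in $G_2$. Since $G_1\subseteq G$, we get $M_{G_1}\preceq M_G\preceq4M_{G_2}$.
\end{proof}

\begin{lemma}\label{lem:refit}
Condition on everything except the labels in $P_2$, and suppose the conclusion of Lemma~\ref{lem:pilot} holds. Let $H=\sum_{k\in G_2}c^*_kZ_kZ_k^\top$. Then $M_{G_2}\preceq eH$. Moreover, there is an event $\cE'$ of probability at least $1-l^{-2}$ on which $\|\delta\|_H\le7\sqrt{pL}$, and such that every $f$ in the range of $H$ satisfies
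\[
\E\big[e^{\ip f\delta}\one_{\cE'}\big]\le\exp\big(\|f\|^2_{H^{-1}}+3\sqrt L\,\|f\|_{H^{-1}}\big).
\]
\end{lemma}
\begin{proof}
Sums and maxima are over $k\in G_2$, which we may assume is nonempty.

\emph{Curvature.} Let $u_k=\ip{\tilde\theta-\theta^*}{Z_k}$ and $u=\max|u_k|$. By stability, \eqref{eq:hel} and Lemma~\ref{lem:pilot},
\[
u^2\le4\kappa\sum\tilde c_ku_k^2\le4\kappa\max(1,u^2)\sum\tilde c_kT(u_k)\le C\kappa pL\max(1,u^2).
\]
This $C$ does not depend on $C_1$, so $u\le1$ for large $C_1$. By Lemma~\ref{lem:sig}, $M_{G_2}\preceq eH$. Therefore $\|Z_k\|_{H^{-1}}\le\beta:=\sqrt{11\kappa}$. We take $C_1$ large enough that $48\beta\sqrt{pL}\le1$.

\emph{Noise.} Let $\xi=\sum(\one\{Y_k=1\}-\sigma(a_k))Z_k$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:bern}
\E\,e^{\ip f{H^+\xi}}\le\exp(\|f\|^2_{H^{-1}})\qquad\text{whenever }\|f\|_{H^{-1}}\le1/\beta.
\end{equation}
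So each $f$ in the range of $H$ has $|\ip f{H^+\xi}|\le4\sqrt L\|f\|_{H^{-1}}$ except with probability $2l^{-4}$. Let $\cE'$ be the event that this holds for all $Z_k$ and for a fixed basis of the range that is orthonormal in $\|\cdot\|_{H^{-1}}$. On $\cE'$ we have $\|\xi\|_{H^{-1}}\le4\sqrt{pL}$.

\emph{Size of the error.} Work on $\cE'$. Let $\delta_k=\ip\delta{Z_k}$ and $m=\max|\delta_k|\le\beta\|\delta\|_H$. The gradient of the loss at $\hat\theta$ is
\[
g=\sum(\sigma(a_k+\delta_k)-\sigma(a_k))Z_k-\xi.
\]
The Hessian is everywhere at most $\frac l4M_{G_2}\preceq lH$, and $\hat\theta$ is optimal to within $1/l$. Hence $\|g\|_{H^{-1}}\le2$. Pairing with $\delta$ and using \eqref{eq:sc},
\[
\frac{\|\delta\|_H^2}{1+m}\le\ip\delta{\xi+g}\le6\sqrt{pL}\,\|\delta\|_H.
\]
Thus $m\le\beta\|\delta\|_H\le(1+m)/8$. It follows that $m\le\beta\|\delta\|_H\le1/7$ and $\|\delta\|_H\le7\sqrt{pL}$.

\emph{Linearization.} By the second part of \eqref{eq:sc}, $H\delta=\xi+r$ with $\|r\|_{H^{-1}}\le2+m\|\delta\|_H$. Also $\delta_k=\ip{Z_k}{H^+(\xi+r)}$, so $m\le\beta(4\sqrt L+\|r\|_{H^{-1}})$. Together these give $\|r\|_{H^{-1}}\le2+(4\sqrt L+\|r\|_{H^{-1}})/7$, and so $\|r\|_{H^{-1}}\le3\sqrt L$.

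For $\|f\|_{H^{-1}}\le1/\beta$, the last claim now follows from \eqref{eq:bern}. For larger $f$, on $\cE'$ we have $\ip f\delta\le\|f\|_{H^{-1}}/(7\beta)\le\|f\|^2_{H^{-1}}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
On the events of the three lemmas, $M\preceq11H$. Hence $\|\delta\|_M^2\le11\|\delta\|_H^2$ and $\|Mv\|^2_{H^{-1}}\le11\|v\|_M^2$. The events of Lemmas~\ref{lem:pilot} and~\ref{lem:core} do not involve the labels in $P_2$. So Lemma~\ref{lem:refit}, with $f=Mv$, gives (ii) and (iii).

For (i), consider the functions $z\mapsto l^{-1}\lfloor l\,T(\ip vz)\rfloor$ on $\{-2,\dots,2\}^p$. By \ref{F:sauer} there are $e^{O(p^2L)}$ of them. A sum $S$ of independent $[0,1]$-valued variables has $\E e^{-S}\le e^{-\E S/2}$, so $S\ge\E S/2-u$ except with probability $e^{-u}$. By a union bound, except with probability $l^{-2}$, all $v$ satisfy
\[
\frac l6\,\E_Z[\sigma'(\ip{\theta^*}Z)\,T(\ip vZ)]\le\sum_{k\in P_1}c_k^*\,T(\ip v{Z_k})+Cp^2L.
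\]
By \eqref{eq:hel} and Lemma~\ref{lem:pilot}, the sum on the right is at most $2\|v\|_M^2+2\sum_{k\in P_1\setminus G_1}\tilde c_k+CpL$. Lemma~\ref{lem:core} now gives (i). Take $\cE$ to be the intersection of the four events.
\end{proof}

\subsection{Learning in TV Distance}

Set one sample $X_0$ aside. Run the estimator above for every move on the other $l$ samples, with the same partition for all moves. Pad the outputs $(\hat\theta_i,M_i)$ with zeros to dimension $d$. For a large constant $C_2$ put $\tau=C_2NL$, and define
\[
M=\sum_iM_i,\qquad\hat\theta=M^+\sum_iM_i\hat\theta_i,\qquad\phi(x)=\Phi(x)-\Phi(X_0),\qquad Q(x)=\tau\|\phi(x)\|^2_{M^{-1}}.
\]
Our estimate is
\begin{equation}\label{eq:out}
\nu(x)\ \propto\ \exp\big(\ip{\hat\theta}{\phi(x)}-Q(x)\big).
\end{equation}
To obtain finite coefficients, replace $Q$ by $\tau\phi^\top M^+\phi+K\|\Pi\phi\|^2$, where $\Pi$ projects onto the kernel of $M$. The matrix $\Pi$ is rational of polynomial bit length, so nonzero values of $\|\Pi\phi\|^2$ are at least $2^{-\mathrm{poly}}$. For a suitable $K=2^{\mathrm{poly}}$, the states with $\Pi\phi\ne0$ have total weight at most $1/l$, while $X_0$ has weight $1$. This changes $\nu$ by at most $1/l$ in TV, so it is enough to analyze \eqref{eq:out}.

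\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\cE$ be the intersection of the $N$ events from Proposition~\ref{prop:one}. It fails with probability at most $C/l$. Write $\delta_i=\hat\theta_i-\theta^*$, $\delta=\hat\theta-\theta^*$ and $\Delta(x)=\ip\delta{\phi(x)}$. Then $\nu\propto\mu e^{\Delta-Q}$, and therefore
\begin{equation}\label{eq:three}
\TV(\mu,\nu)\le\E_\mu|e^{\Delta-Q}-1|\le\E_\mu\Big[2\min(1,|\Delta|)+\min(1,Q)+e^{\Delta-Q}\one\{\Delta>1\}\Big].
\end{equation}

\emph{A truncated Poincar\'e inequality.} Let $X\sim\mu$ be independent of $X_0$. Apply \eqref{eq:po} to $\cos(\omega g)$ and $\sin(\omega g)$, add the two inequalities, and average over $\omega\sim\mathcal N(0,2)$. Since $\E_\omega[1-\cos\omega u]=1-e^{-u^2}$ lies between $T(u)/2$ and $T(u)$, we obtain
\[
\E\,T(g(X)-g(X_0))\le4\rho\sum_i\E[c_i\,T(\nabla_ig)].
\]
Take $g=\ip v\Phi$ and use Proposition~\ref{prop:one}(i). On $\cE$, every $v\in\R^d$ satisfies
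\begin{equation}\label{eq:key}
\E_{X,X_0}T(\ip v{\phi(X)})\le\frac{C\rho}l\|v\|_M^2+B,\qquad B:=\frac{C\rho Np^2L^2}l.
\end{equation}

\emph{The first term.} We have $M\delta=\sum_iM_i\delta_i$. By Cauchy--Schwarz and Proposition~\ref{prop:one}(ii), on $\cE$,
\[
\|\delta\|_M^2\le\sum_i\|\delta_i\|^2_{M_i}\le CNpL.
\]
Taking $v=\delta/s$ in \eqref{eq:key} gives $\Pr_{X,X_0}[|\Delta(X)|>s]\le A/s^2+B$, where $A=C\rho NpL/l$. Integrating over $s\in[0,1]$ yields $\E_{X,X_0}\min(1,|\Delta|)\le2\sqrt A+B$.

\emph{The second term.} Average \eqref{eq:key} over $v\sim\mathcal N(0,\tau(M+sI)^{-1})$ and let $s\downarrow0$. A centered Gaussian $W$ satisfies $\E\,T(W)\ge\frac14\min(1,\E W^2)$. Also $\E\|v\|_M^2\le\tau\,\mathrm{rank}(M)\le\tau Np$. Hence, on $\cE$,
\begin{equation}\label{eq:pen}
\E_{X,X_0}\min(1,Q)\le\frac{C\rho\tau Np}l+4B.
\end{equation}

\emph{The third term.} Condition on $X_0$, the partition and all data outside $P_2$. This fixes the matrices $M_i$ and the function $Q$, and it leaves the law of the data in $P_2$ unchanged. States with $Q(x)\in\{0,\infty\}$ contribute nothing. Fix any other $x$ and put $w=M^+\phi(x)$. Then
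\[
\Delta(x)=\sum_i\ip w{M_i\delta_i},\qquad\sum_i\|w\|^2_{M_i}=Q(x)/\tau.
\]
The errors $\delta_i$ may be dependent. H\"older's inequality with $N$ equal exponents and Proposition~\ref{prop:one}(iii) give, for all $t>0$,
\[
\E\big[e^{t\Delta(x)}\one_\cE\big]\le\exp\Big(\sum_i\big(CNt^2\|w\|^2_{M_i}+Ct\sqrt L\,\|w\|_{M_i}\big)\Big)\le e^{1+t^2Q(x)},
\]
provided $C_2$ is large. If $Q(x)\ge1$, take $t=1$. If $Q(x)<1$, take $t=Q(x)^{-1/2}$ and use $e^\Delta\one\{\Delta>1\}\le e^{1+t(\Delta-1)}$, which gives the bound $e^{3-t}\le CQ(x)$. In both cases
\[
\E\big[e^{\Delta(x)-Q(x)}\one\{\Delta(x)>1\}\one_\cE\big]\le C\min(1,Q(x)).
\]
Average over $x\sim\mu$ and over the conditioning. The right side is then bounded by \eqref{eq:pen}, up to a constant factor and an additive $C/l$. Substituting the three bounds into \eqref{eq:three} proves the theorem.
\end{proof}

\begin{remark}[Sampling from the estimate]
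As in \cite{KLV}, one can start the learned dynamics at a data point. Let $P$ and $\hat P$ be the Glauber kernels of $\mu$ and $\nu$ on $\{-1,1\}^n$, and let $X\sim\mu$ be a fresh sample. Then $\E\,\TV(P(X,\cdot),\hat P(X,\cdot))\le2\,\TV(\mu,\nu)$. A step-by-step coupling and the spectral gap give
\[
\E\,\TV(\hat P^k(X,\cdot),\mu)\le2k\,\TV(\mu,\nu)+2^{n/2}e^{-k/(\rho n)}.
\]
So a polynomially smaller $\epsilon$ also yields an efficient sampler.
\end{remark}

\section{Hardness of Learning with Order at most Three}\label{sec:hard}

A \emph{promise pair} consists of an integer $\alpha\ge2$ and two graphs $\Gamma_1,\Gamma_2$ whose independence numbers are $\alpha$ and $\alpha-1$, in unknown order. Call the graph with independence number $\alpha$ the \emph{winner}. Let $g$ be the total number of vertices. Throughout, $g$ is large.

\begin{lemma}\label{lem:select}
If a randomized polynomial-time algorithm names the winner of every large promise pair with probability at least $0.6$, then $\mathrm{NP}=\mathrm{RP}$.
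\end{lemma}
\begin{proof}
The standard reduction maps a CNF formula with $\alpha$ clauses to a graph with independence number at most $\alpha$, with equality exactly when the formula is satisfiable. Add $\alpha-1$ pairwise nonadjacent vertices, each adjacent to all the old ones. The independence number is now $\alpha$ or $\alpha-1$.

Given a formula $\varphi$, padded if necessary, apply this to $\varphi\wedge x_1$ and $\varphi\wedge\neg x_1$. Run the algorithm repeatedly with a time limit, and keep the formula chosen by the majority. If $\varphi$ is satisfiable, then with overwhelming probability so is the kept formula, since either the promise holds or both formulas are satisfiable. Continue through all the variables and check the resulting assignment.
\end{proof}

\subsection{A System of Weights}

Let $W=g^2$ and $R=(6\alpha-4)W$. We create items with the following positive integer weights.
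\begin{center}
\begin{tabular}{l|l}
item&weight\\\hline
each vertex of the winner&$W$\\
each vertex of the other graph&$5W$\\
$o_j$ for $1\le j\le R$, and $\bar o$&$1$, and $R-1$\\
$r_j$ and $\bar r_j$ for $1\le j<R$&$j$, and $R-j$\\
$t_{uv}$ for $u\in\Gamma_1$, $v\in\Gamma_2$&$R-6W$
\end{tabular}
\end{center}
The \emph{tight sets} are
\[
\{o_j,\bar o\},\qquad\{r_j,\bar r_j\},\qquad\{r_{j-1},o_j,\bar r_j\},\qquad\{r_{6W},t_{uv}\},\qquad\{u,v,t_{uv}\}.
\]
In the third family $1\le j\le R$, and the nonexistent items $r_0$ and $\bar r_R$ are omitted. Every tight set has weight $R$.

Two items are \emph{compatible} if they lie in a common tight set, or if they are nonadjacent vertices of the disjoint union $\Gamma=\Gamma_1\sqcup\Gamma_2$. A set is \emph{feasible} if its items are pairwise compatible. Neither tightness nor feasibility depends on which graph is the winner. We identify sets with indicator vectors $y$, and define the \emph{slack} $\psi(y)=R-\sum_vw_vy_v$, where $w_v$ is the weight of item $v$.

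\begin{lemma}\label{lem:slack}
Every feasible set that is not tight has slack at least $1$.
\end{lemma}
\begin{proof}
A feasible set containing $t_{uv}$ lies in one of the two tight sets through $t_{uv}$. A feasible set with a vertex of $\Gamma$ and no item $t_{uv}$ is independent in $\Gamma$. Its weight is at most $\alpha W+5(\alpha-1)W=R-W$. Any other feasible set has at most one item $o_j$, one item $r_j$ and one barred item. If it has all three, it is $\{r_{j-1},o_j,\bar r_j\}$, and otherwise it lies in a tight set by the definition of compatibility. Proper subsets of tight sets have positive integer slack.
\end{proof}

\begin{lemma}\label{lem:decode}
Let $\hat\psi(y)=\hat R-\sum_v\hat w_vy_v$ be any affine function, and let $A$ be a maximum independent set of $\Gamma$. Suppose that
\[
|\hat\psi|\le\varepsilon:=\frac1{3(\alpha+1)R}\ \text{ on tight sets},\qquad\hat\psi(\{\bar o\})\ge1,\qquad\hat\psi(A)>1-W.
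\]
Then every vertex of $\Gamma$ that minimizes $\hat w_v$ belongs to the winner.
\end{lemma}
\begin{proof}
Let $c=\hat\psi(\{\bar o\})$. The first family of tight sets gives $|\hat w_{o_j}-c|\le\varepsilon$. Comparing the second and third families gives $|\hat w_{r_j}-jc|\le3j\varepsilon$ by induction. The set $\{r_{R-1},o_R\}$ then gives $\hat R\le Rc+3R\varepsilon$. The last two families give $\hat w_u+\hat w_v\ge6Wc-3R\varepsilon$ for all $u\in\Gamma_1$ and $v\in\Gamma_2$.

Let $\omega$ and $\omega'$ be the least values of $\hat w$ on the winner and on the other graph. If $\omega\ge\omega'$, then
\[
\sum_{v\in A}\hat w_v\ge\alpha\omega+(\alpha-1)\omega'\ge(\alpha-\tfrac12)(\omega+\omega')\ge(6\alpha-3)Wc-3\alpha R\varepsilon.
\]
This gives $\hat\psi(A)\le-Wc+1\le1-W$, a contradiction.
\end{proof}

\subsection{The Two Models}

Add a \emph{switch} $s$ to the items and write $x=(s,y)\in\{0,1\}^m$, so that $g,R\le m\le\mathrm{poly}(g)$. Let $|x|$ be the number of ones. Put $b=\log(1000m)$, $a=16b$, $K=\lceil am\rceil$, and
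\[
G(x)=s\,\psi(y)+4mR\sum_{\{u,v\}\text{ incompatible}}y_uy_v,\qquad U(x)=a|x|+K\,G(x).
\]
By Lemma~\ref{lem:slack} and the bound $\psi\ge-mR$, the function $G$ takes nonnegative integer values. Its zero set is
\[
S=\{(0,y):y\text{ feasible}\}\cup\{(1,y):y\text{ tight}\}.
\]

\emph{Model A} is $\mu\propto e^{-U}$. It is an Ising model in the spins $2x_i-1$.

\emph{Model B} has spins $\zeta$ and $\xi_i,\xi_i'$ for $i\in[m]$. Let $z_i=(\xi_i+\xi'_i)/2\in\{-1,0,1\}$. Write $G(x)=\sum_{i\le j}G_{ij}x_ix_j$, using $x_i=x_i^2$, and let $K'=K(1+\sum|G_{ij}|)$. The model is $\mu\propto e^{-U'}$, where
\[
U'=a\|z\|^2+K\sum_{i\le j}G_{ij}z_iz_j+K'\sum_i(z_i^2-\zeta z_i).
\]
This is a quadratic form in the spins, so the field is zero. If $z=\zeta x$ with $x\in\{0,1\}^m$, then $U'=U(x)$. Otherwise some $z_i$ equals $-\zeta$, and $U'\ge a\|z\|^2+K$.

The \emph{fiber} of $x$ is $\{x\}$ in Model A. In Model B it is the set of configurations with $z=\zeta x$. This is a cube of dimension $m+1-|x|$, on which each spin is plus or minus a coordinate. To treat both models together, put $z=x$ in Model A.

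Let $\mathcal Z$ be the partition function, and let $\mathcal B$ be the set of configurations outside the fibers of $S$. The energy is at least $a\|z\|^2$ everywhere and at least $K$ on $\mathcal B$. So $\mathcal Z$ lies between one and two times the size of the fiber of $0$, and
\begin{equation}\label{eq:mass}
\mu(\mathcal B)\le e^{-m},\qquad q_x:=\frac{|\mathrm{fiber}(x)|\,e^{-a|x|}}{\mathcal Z}\ge e^{-2a(|x|+1)}.
\end{equation}

We can sample $\mu(\cdot\mid\mathcal B^c)$ without knowing the winner. Draw the $x_i$ independently with odds $e^{-a}$ in Model A, or $e^{-a}/2$ in Model B. Repeat until $x\in S$, and output a uniform point of its fiber. Each attempt succeeds with probability at least $1/2$.

\subsection{Verifying Rapid Mixing}

Call $x'$ a \emph{parent} of $x$ if it is obtained by changing a single $1$ to $0$.

\begin{lemma}\label{lem:descent}
Every $x\ne0$ has a parent with $U(x)-U(x')\ge a$. Moreover, summing over the parents, $\sum_{x'}(U(x)-U(x'))_+\ge U(x)/4$.
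\end{lemma}
\begin{proof}
If $y$ is feasible and $s=0$, every parent lowers $U=a|x|$ by $a$.

If $y$ is feasible and $s=1$, turning off the switch lowers $U$ by $a+K\psi(y)$. For tight $y$ this is at least $U/4$, since $|x|\le4$. For other $y$ it is at least $U/2$, since $K\psi(y)\ge am$.

If $y$ contains $k\ge1$ incompatible pairs, then $U\le8KmRk$. Removing an item that lies in $k_v\ge1$ of these pairs lowers $U$ by at least $a+2KmRk_v$, and $\sum_vk_v=2k$.
\end{proof}

\begin{lemma}\label{lem:ateA}
Model A satisfies ATE$(160)$.
\end{lemma}
\begin{proof}
Let $f>0$ have mean $1$, and put $\pi=f\mu$. Let $D(u,v)=u\log(u/v)-u+v\ge0$ and $E(x)=\mu(x)D(f(x),1)$, so that $\Ent(f)=\sum_xE(x)$. For an edge $\{x,x'\}$ on which $f$ has conditional mean $c$, put
\[
\Lambda(x,x')=\mu(x)D(f(x),c)+\mu(x')D(f(x'),c).
\]
The sum $\Lambda$ of these terms over all edges equals $\sum_i\E\,\Ent(f\mid X_{-i})$.

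We first show that
\begin{equation}\label{eq:tri}
D(u,1)\le2D(u,c)+15(1+u/c)D(c,1).
\end{equation}
Start from the identity $D(u,1)=D(u,c)+D(c,1)+(u-c)\log c$. For $c\ge e^2$, use $c\log c\le2D(c,1)$. For $c\le e^2$, the inequality $D(u,c^2)\ge0$ gives $D(u,1)\le2D(u,c)+(c-1)^2$, and $(c-1)^2\le2\max(1,c)D(c,1)\le15D(c,1)$.

Next we claim that every $x\ne0$ satisfies
\begin{equation}\label{eq:charge}
E(x)\le\sum_{x'\text{ parent of }x}\Big(16\Lambda(x,x')+\frac{E(x')}{10m}\Big).
\end{equation}
Suppose first that some parent has both $\mu(x)\le e^{-b}\mu(x')$ and $\pi(x)\le e^{-b}\pi(x')$. By \eqref{eq:tri} and the convexity of $D(\cdot,1)$,
\[
E(x)\le2\Lambda(x,x')+15\Big(\frac{\mu(x)}{\mu(x)+\mu(x')}+\frac{\pi(x)}{\pi(x)+\pi(x')}\Big)(E(x)+E(x')).
\]
Both fractions are at most $1/(1000m)$, and \eqref{eq:charge} follows.

Otherwise, every parent with drop $u=U(x)-U(x')\ge b$ has $\pi(x')\le e^b\pi(x)$. On such an edge $f(x)/c\ge e^{u-b}/2$, so
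\[
\Lambda(x,x')\ge\pi(x)(\log(f(x)/c)-1)\ge\pi(x)(u_+-2b).
\]
The final bound is trivial when $u<b$. By Lemma~\ref{lem:descent} and $U(x)\ge16b|x|$, summing over parents gives $\sum_{x'}\Lambda(x,x')\ge\pi(x)U(x)/8$. There are now two subcases.
\begin{itemize}
\item If $f(x)\ge1$, then $E(x)\le\pi(x)\log(1/\mu(x))\le2\pi(x)U(x)$, which gives \eqref{eq:charge}.
\item If $f(x)<1$, take a parent with drop at least $a$. It has $f(x')\le e^{b-a}$, so $E(x')\ge\mu(x')/2$. Then $E(x)\le\mu(x)\le2e^{-a}E(x')$, which again gives \eqref{eq:charge}.
\end{itemize}

Let $\Sigma=\sum_{x\ne0}E(x)$. Each state is a parent of at most $m$ states, so $\Sigma\le16\Lambda+(\Sigma+E(0))/10$. With $t=\pi(0)-\mu(0)$, we have $E(0)\le t^2/\mu(0)\le2t^2$. By convexity, $\Sigma\ge D(1-\pi(0),1-\mu(0))\ge t^2/2$. Hence $E(0)\le4\Sigma$, so $\Sigma\le32\Lambda$ and $\Ent(f)\le160\Lambda$.
\end{proof}

\begin{lemma}\label{lem:ateB}
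Model B satisfies ATE$(\mathrm{poly}(m))$.
\end{lemma}
\begin{proof}
The energy is at most $\mathrm{poly}(m)$, so by \ref{F:tens} it suffices to prove Po$(\mathrm{poly}(m))$. In the form $\mathcal D=\sum_i\E\,\Var(f\mid X_{-i})$, the squared difference across an edge has coefficient at least half the smaller mass of its endpoints.

From any configuration $\omega$ with $z\ne0$, some spin flip sets a nonzero $z_i$ to zero and lowers $U'$ by at least $a$. If some $z_i=-\zeta$, use that coordinate, and otherwise use Lemma~\ref{lem:descent}. Fix such a flip for each $\omega$. Following these flips leads in at most $m$ steps to a configuration $\omega_0$ with $z=0$. The configurations whose path visits a given $\omega'$ have total mass at most $\mu(\omega')\sum_{j\ge0}(2me^{-a})^j\le2\mu(\omega')$. By Cauchy--Schwarz,
\[
\E(f(\omega)-f(\omega_0))^2\le4m\mathcal D.
\]

The configurations with $z=0$ form a cube and have a common mass $\mu_0$. Let $\bar f$ be the mean of $f$ on this cube. Each value of $\omega_0$ has probability at most $2\mu_0$. So the Poincar\'e inequality for the uniform cube bounds $\E(f(\omega_0)-\bar f)^2$ by $\mu_0$ times the sum of squared differences of $f$ over the cube edges.

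A cube edge either flips $\zeta$ or exchanges $\xi_i$ and $\xi'_i$. For an item $i$, the exchange takes two flips, through $z_i=\zeta$. For the switch, first occupy the tight set $\{o_1,\bar o\}$, then make the two flips, and then undo the first two. These paths have length at most six, and they visit only states of mass at least $e^{-3a}\mu_0=\mu_0/\mathrm{poly}(m)$. Since they are short, each edge lies on at most $\mathrm{poly}(m)$ of them. Hence $\E(f(\omega_0)-\bar f)^2\le\mathrm{poly}(m)\mathcal D$, and the two bounds give the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Let $\mu$ be Model A for part (a) and Model B for part (b), and suppose that the learner exists. The target is $\mu^{\otimes k}$, where $k$ is a large fixed power of $m$. We require that $\gamma:=k^{-1/32}\le e^{-11a}$. We also require that $k^\eta$ exceed the width of $\mu$ and the constant in Lemma~\ref{lem:ateB}. By \ref{F:tens} and Lemmas~\ref{lem:ateA} and~\ref{lem:ateB}, the target belongs to the stated class. By \eqref{eq:mass}, we can simulate polynomially many samples from it with total error $o(1)$. We therefore treat the samples as exact.

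Run the learner to obtain $\nu\propto e^F$. Draw a fresh $X\sim\mu^{\otimes k}$ and a uniform block $j\in[k]$. Let $\bar F(x)$ be the average of $F(\cdot,X_{-j})$ over the fiber of $x$.

\emph{The function $\bar F$ is quadratic.} This is immediate in Model A. In Model B the fibers are invariant under a global flip, so monomials of odd degree average to zero. The average of a monomial of degree two depends on at most two coordinates of $x$. In both cases $\bar F$ can be computed in polynomial time.

Let $\hat w_v$ be the coefficient of $sy_v$ in $\bar F$. We output the graph containing a vertex of $\Gamma$ that minimizes $\hat w_v$. By Lemma~\ref{lem:select}, it remains to show that this is the winner with probability at least $0.6$.

\medskip\noindent\textbf{Step 1: one block is learned accurately.} Let $P=\log(\nu/\mu^{\otimes k})$, a polynomial of degree at most three. For a block configuration $\omega$ put $f(\omega)=\exp(P(\omega,X_{-j})-P(X))$. We show that with probability at least $0.65$,
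\begin{equation}\label{eq:good}
\mu(|\log f|>\gamma)\le\gamma\qquad\text{and}\qquad\sum_{\omega\in\mathcal B}\mu(\omega)f(\omega)\le\gamma.
\end{equation}
For fixed $\nu$ we have $\E\min(1,e^{P(X)})=1-\TV(\mu^{\otimes k},\nu)$ and $\E e^{P(X)}=1$. Averaging over the learner, $|P(X)|\le6$ with probability at least $2/3-2e^{-6}>0.66$. It suffices to show that, for every $\nu$, the probability that $|P(X)|\le6$ and \eqref{eq:good} fails is $o(1)$.

Let $X'$ be $X$ with block $j$ resampled. We can generate $(X,X')$ by drawing two independent candidates for each block, choosing between them with $k$ uniform signs, and flipping sign $j$. Given the candidates, $P$ has degree at most three in the signs. By \ref{F:ptf}, a fixed threshold separates $P(X)$ from $P(X')$ with probability at most $C\gamma^4$. A union bound over a grid of spacing $\gamma$ in $[-7,7]$ gives
\[
\Pr\big[|P(X)|\le6,\ |P(X')-P(X)|>\gamma\big]\le C\gamma^3.
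\]
By Markov's inequality, the first part of \eqref{eq:good} contributes a failure probability of at most $C\gamma^2$.

For the second part, the events ``block $j$ is the only block in $\mathcal B$'' are disjoint for different $j$. Their average probability under $\nu$ is thus at most $1/k$. Equivalently,
\[
\E\Big[\one\{\text{no block of }X_{-j}\text{ is in }\mathcal B\}\sum_{\omega\in\mathcal B}\mu(\omega)e^{P(\omega,X_{-j})}\Big]\le\frac1k.
\]
By Markov's inequality and \eqref{eq:mass}, the second part contributes at most $e^6/(k\gamma)+ke^{-m}=o(1)$.

\medskip\noindent\textbf{Step 2: decoding.} Assume \eqref{eq:good}. Define $V$ by $\mu f=e^{-V-a\|z\|^2}/\mathcal Z$. Then $V=-F(\cdot,X_{-j})-a\|z\|^2$ up to a constant. So $V$ has degree at most three, and its fiber average $\bar V$ equals $-\bar F-a|x|$ up to a constant.

If $x\in S$, then $V=-\log f$ on the fiber of $x$. On this fiber $\mu$ is uniform, with total mass $q_x$. If also $|x|\le4$, then \eqref{eq:mass} and \eqref{eq:good} show that $|V|>\gamma$ on at most a fraction $\gamma e^{10a}<c_0$ of the fiber. By \ref{F:pz},
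\begin{equation}\label{eq:onS}
|\bar V(x)|\le2\gamma\qquad(x\in S,\ |x|\le4).
\end{equation}
Subsets of feasible sets are feasible, and $\bar V$ is quadratic. Interpolating from subsets of size at most two therefore gives $|\bar V(0,y)|\le8m^2\gamma\le1$ for every feasible $y$.

If $x\notin S$, its fiber lies in $\mathcal B$. Jensen's inequality and \eqref{eq:good} give $q_xe^{-\bar V(x)}\le\gamma$. Hence
\begin{equation}\label{eq:offS}
\bar V(x)\ge11a-2a(|x|+1)\qquad(x\notin S).
\end{equation}

Now let $\hat\psi(y)=\bar V(1,y)-\bar V(0,y)$. This is affine, and the coefficient of $y_v$ is $-\hat w_v$. We check the three hypotheses of Lemma~\ref{lem:decode}.
\begin{itemize}
\item On tight sets, \eqref{eq:onS} gives $|\hat\psi|\le4\gamma\le1/(3(\alpha+1)R)$.
\item The set $\{\bar o\}$ is feasible and not tight, so \eqref{eq:offS} gives $\hat\psi(\{\bar o\})\ge5a-1\ge1$.
\item A maximum independent set $A$ is feasible and not tight, so $\hat\psi(A)\ge-2a(g+2)-1$. This exceeds $1-W$, because $a=O(\log g)$ and $W=g^2$.
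\end{itemize}
The lemma shows that the output is the winner. \qed

\end{document}
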